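\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\vct}{\boldsymbol}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{A One-Vector Proof of the Improved Gap Dependency\\ of the Noisy Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Du, Wang and Yu showed that the noisy power method with $p$ columns recovers the top $k$ eigenvectors of a matrix with a convergence rate and a noise tolerance governed by the gap $\sigma_k-\sigma_{q+1}$, for any $k\le q\le p$.
We give a short proof of this theorem.
It follows a single vector, orthogonal to the iterates, backwards through the algorithm.
Apart from standard Gaussian estimates for the starting matrix, it uses only the triangle inequality and geometric series.
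The proof gives explicit constants, tolerates more noise, and needs no restriction on the accuracy.
The low-rank approximation bound attached to the original theorem is false as printed; we give a counterexample and prove a corrected bound.
The same argument also yields the gap-independent bound conjectured by Hardt and Price.
\end{abstract}

\section{Introduction}

Principal component analysis asks for the top $k$ eigenvectors of a positive semi-definite matrix $\mat A\in\mathbb R^{d\times d}$.
When products with $\mat A$ are perturbed, by sampling error or by noise added for privacy, a standard tool is the \emph{noisy power method}.
It draws a $d\times p$ standard Gaussian matrix $\mat G_0$ with $p\ge k$, computes a QR factorization $\mat G_0=\mat X_0\mat R_0$, and repeats two steps for $\ell=1,\dots,L$:
\begin{enumerate}
\item \textbf{Noisy product}: $\mat Y_\ell=\mat A\mat X_{\ell-1}+\mat G_\ell$, where the noise $\mat G_\ell$ may be adversarial and adaptive.
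\item \textbf{Orthonormalization}: $\mat Y_\ell=\mat X_\ell\mat R_\ell$, where $\mat X_\ell\in\mathbb R^{d\times p}$ and $\mat X_\ell^\top\mat X_\ell=\mat I$.
\end{enumerate}

Hardt and Price \cite{HP} analyzed this method in terms of the consecutive eigenvalue gap $\sigma_k-\sigma_{k+1}$.
Without noise, the extra columns allow one to use the larger gap $\sigma_k-\sigma_{q+1}$ for $k\le q\le p$ \cite{Gu}.
Balcan, Du, Wang and Yu \cite{BDWY} extended this improvement to the noisy method, and their theorem is our subject.
Later work has concentrated on acceleration.
Xu and Li \cite{XL} and Xu \cite{Xu} treat the larger gap for a method with momentum, under different noise conditions.
Agui\'e, Even and Massouli\'e \cite{AEM} explain why those conditions are restrictive, and obtain acceleration under the conditions of \cite{HP} for $p=k$.
We know of no earlier proof of the theorem of \cite{BDWY} simpler than the original one.

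\subsection{Our contributions}

\paragraph{A short proof of the gap-dependent bound}
Theorem~\ref{thm:main} contains the subspace guarantee of \cite{BDWY} at full strength.
It holds for every accuracy $\epsilon\in(0,1]$, and it removes a factor $\epsilon$ from the condition on the projected noise.
The theorem in \cite{BDWY} also asserts a $(1+\epsilon)$ low-rank approximation bound, which is false in the stated generality.
We prove an additive bound in its place, and recover the multiplicative one under an extra condition that cannot be dropped.

\paragraph{Gap-independent bounds}
Hardt and Price conjectured that noise of order $\epsilon\sigma_{k+1}$ permits spectral approximation error $(1+O(\epsilon))\sigma_{k+1}$ with no gap assumption.
The result of \cite{BDWY} requires noise of order $\epsilon^2\sigma_{k+1}$.
Our main lemma gives the conjectured order (Theorem~\ref{thm:gapfree}).

\paragraph{Proof techniques}
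The analyses in \cite{HP,BDWY} move forwards in time and track a matrix built from a pseudo-inverse of a block of $\mat X_\ell$.
We start instead from a unit vector orthogonal to the output $\mat X_L$.
Multiplying it by $\mat A$ and adding a small correction gives a vector orthogonal to $\mat X_{L-1}$, and so on down to $\mat X_0$.
Once $\mat A$ is scaled so that $1$ is the midpoint of the gap, we show that all these vectors have length at most $5$.
Since $\mat A$ expands the top $k$ eigendirections, the vector we started from must be almost orthogonal to them.

Two classical ideas lie behind this argument.
The duality between exact subspace iteration and an iteration on orthogonal complements is familiar from the theory of the QR algorithm \cite{Watkins}.
Estimating the contracting and expanding parts of a trajectory from opposite ends is the usual device in the theory of dichotomies \cite{Coppel}.
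Our contribution is their use for the noisy method.

\subsection{Setup}

Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $\mat A$, with orthonormal eigenvectors $\vct u_1,\dots,\vct u_d$.
The matrices $\mat U_k$ and $\mat U_q$ hold the first $k$ and the first $q$ eigenvectors, and $\mat U_{d-q}$ holds the last $d-q$.
Put $\mat\Sigma_k=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ and $\mat A_k=\mat U_k\mat\Sigma_k\mat U_k^\top$.
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, and $\vct y\perp\mat X$ for $\mat X^\top\vct y=\vct 0$.
Logarithms are natural.

We assume $1\le k\le q\le p<d$, $0<\epsilon\le1$ and $\tau\ge1$; the subspace guarantee is trivial if $p=d$, $\epsilon>1$ or $\tau<1$.
Throughout,
\[
\Delta:=\sigma_k-\sigma_{q+1},\qquad
\delta:=\frac{\sqrt p-\sqrt{q-1}}{10\,\tau\sqrt d},\qquad\text{so that}\qquad \frac1{20\tau d}\le\delta\le\frac1{10}.
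\]

\section{A simpler analysis of the noisy power method}

We first recall the statement of Balcan et al.
In the noise conditions, $O(\cdot)$ stands for a sufficiently small constant multiple.

\begin{thm}[{\cite[Theorem 2.2]{BDWY}}]\label{thm:old}
Let $\Delta>0$ and
$\epsilon=O\big(\frac{\sigma_q}{\sigma_k}\min\big\{\frac1{\log(\sigma_k/\sigma_q)},\frac1{\log(\tau d)}\big\}\big)$.
Assume $\norm{\mat G_\ell}_2=O(\epsilon\Delta)$ and $\norm{\mat U_q^\top\mat G_\ell}_2=O(\epsilon\delta\Delta)$ for $1\le\ell\le L$, where $L=\Theta\big(\frac{\sigma_k}{\Delta}\log\frac{\tau d}{\epsilon}\big)$.
Then $\norm{(\mat I-\mat X_L\mat X_L^\top)\mat U_k}_2\le\epsilon$ with probability at least $1-\tau^{-\Omega(p+1-q)}-e^{-\Omega(d)}$.
\end{thm}

The statement in \cite{BDWY} goes on to assert that\footnote{All references to \cite{BDWY} are to the arXiv text of February 2016. We recall that the proceedings version has additive bounds resembling \eqref{eq:additive}, but have not checked this. We claim no novelty for the form of \eqref{eq:additive}.}
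\begin{equation}\label{eq:mult}
\norm{\mat A-\mat X_L\mat X_L^\top\mat A}_\xi\le(1+\epsilon)\norm{\mat A-\mat A_k}_\xi\qquad\text{for }\xi\in\{2,F\}.
\end{equation}
This needs a further hypothesis, as the example below shows.
We prove the following.

\begin{thm}[Gap-dependent bounds]\label{thm:main}
Let $\Delta>0$ and $L\ge\frac{4\sigma_k}{\Delta}\log\frac{10}{\epsilon\delta}$.
Assume that for $1\le\ell\le L$,
\begin{equation}\label{eq:noise}
20\norm{\mat G_\ell}_2\le\epsilon\Delta
\qquad\text{and}\qquad
20\norm{\mat U_q^\top\mat G_\ell}_2\le\min\{\delta\Delta,\ \sigma_k/L\}.
\end{equation}
Then, with probability at least $1-\tau^{-(p+1-q)}-e^{-d/2}$,
\begin{align}
\norm{(\mat I-\mat X_L\mat X_L^\top)\mat U_k}_2&\le\epsilon,\label{eq:subspace}\\
\norm{\mat A-\mat X_L\mat X_L^\top\mat A}_\xi^2&\le\norm{\mat A-\mat A_k}_\xi^2+r_\xi\,\epsilon^2\sigma_k^2\qquad\text{for }\xi\in\{2,F\},\label{eq:additive}
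\end{align}
where $r_2=1$ and $r_F=k$.
In particular, \eqref{eq:mult} holds whenever $r_\xi\,\epsilon\,\sigma_k^2\le2\norm{\mat A-\mat A_k}_\xi^2$.
\end{thm}

\paragraph{Discussion}
Theorem~\ref{thm:main} implies Theorem~\ref{thm:old}.
Indeed, $\log\frac{10}{\epsilon\delta}=O(\log\frac{\tau d}{\epsilon})$, so the number of iterations in Theorem~\ref{thm:old} suffices.
The restriction on $\epsilon$ there gives $\epsilon\log\frac{\tau d}{\epsilon}=O(1)$, that is, $\epsilon\Delta=O(\sigma_k/L)$.
Hence its noise conditions imply \eqref{eq:noise}.

For the smallest admissible $L$, the term $\sigma_k/L$ costs only a constant, whatever $\epsilon$ is.
With $m=\min\{\epsilon,\delta\}\le\frac1{10}$ we then have $m\Delta L/\sigma_k\le5m\log(10/m^2)\le4$.
Since $\norm{\mat U_q^\top\mat G_\ell}_2\le\norm{\mat G_\ell}_2$, condition \eqref{eq:noise} follows from
\[
80\norm{\mat G_\ell}_2\le\epsilon\Delta\qquad\text{and}\qquad80\norm{\mat U_q^\top\mat G_\ell}_2\le\delta\Delta .
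\]
For $q=k$ these are the conditions of \cite[Corollary 1.1]{HP}, up to constants.

\paragraph{Example: the multiplicative bound needs an extra hypothesis}
Take $k=q=p=1$ and $\mat A=\mathrm{diag}(1,s,0,\dots,0)$ with $0\le s\le\frac12$, so that $\norm{\mat A-\mat A_1}_\xi=s$.
Fix any $c\in(0,1]$ and let $\mat G_\ell=\pm c\epsilon\,\vct u_2$, with the sign of $\vct u_2^\top\mat X_{\ell-1}$.
Then $\mat U_q^\top\mat G_\ell=0$, and for small $c$ and $\epsilon$ the hypotheses of Theorem~\ref{thm:old} hold for all such $s$.
The output is a unit vector $(x_1,x_2,0,\dots,0)^\top$ with $|x_2|\ge c\epsilon/2$, because $|\vct u_2^\top\mat Y_L|\ge c\epsilon$ and $\norm{\mat Y_L}\le2$.
In both norms,
\[
\norm{\mat A-\mat X_L\mat X_L^\top\mat A}_\xi^2=x_2^2+s^2x_1^2\ge s^2+\tfrac3{16}c^2\epsilon^2 .
\]
As $(1+\epsilon)^2\le1+3\epsilon$, inequality \eqref{eq:mult} fails for every starting vector and every $L\ge1$ once $s<c\sqrt\epsilon/4$.
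Thus, for $k=1$, both the additive term in \eqref{eq:additive} and the last condition of Theorem~\ref{thm:main} are necessary up to constants.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof in \cite{BDWY} tracks the first $k$ columns of $(\mat U_{d-q}^\top\mat X_\ell)(\mat U_q^\top\mat X_\ell)^\dagger$.
It expands the perturbed pseudo-inverse by Woodbury's identity, runs a second induction to keep $\mat U_q^\top\mat X_\ell$ well conditioned, and converts the result into an angle by a block QR factorization.
We replace these three steps by a bound on one sequence of vectors.

Given a unit vector $\vct y_L\perp\mat X_L$, define for $\ell=L,\dots,1$
\begin{equation}\label{eq:back}
\vct y_{\ell-1}:=\mat A\vct y_\ell+\vct w_\ell,\qquad\text{where}\quad\vct w_\ell:=\mat X_{\ell-1}\mat G_\ell^\top\vct y_\ell .
\end{equation}
Then $\norm{\vct w_\ell}=\norm{\mat G_\ell^\top\vct y_\ell}$ and
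\[
\mat X_{\ell-1}^\top\vct y_{\ell-1}=(\mat A\mat X_{\ell-1}+\mat G_\ell)^\top\vct y_\ell=\mat R_\ell^\top\mat X_\ell^\top\vct y_\ell .
\]
Hence $\vct y_\ell\perp\mat X_\ell$ for every $\ell$, and in particular $\vct y_0\perp\mat X_0$.

Randomness enters only through the usual estimate for a Gaussian start (compare \cite[Lemma 2.5]{HP}), which we phrase in terms of the orthogonal complement.

\begin{lem}\label{lem:init}
With probability at least $1-\tau^{-(p+1-q)}-e^{-d/2}$,
\begin{equation}\label{eq:init}
\delta\norm{\vct y}\le\norm{\mat U_{d-q}^\top\vct y}\qquad\text{for all }\vct y\perp\mat X_0 .
\end{equation}
\end{lem}

The main lemma is deterministic, so it does not matter how the noise is chosen.

\begin{lem}\label{lem:bounded}
Assume \eqref{eq:init}.
Let $0<\gamma\le\frac12$ satisfy $\sigma_{q+1}\le1-2\gamma$ and $e^{-\gamma L}\le\delta$, and assume that for $1\le\ell\le L$,
\[
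\norm{\mat G_\ell}_2\le\gamma\qquad\text{and}\qquad\norm{\mat U_q^\top\mat G_\ell}_2\le\beta:=\min\Big\{\frac{\gamma\delta}{5},\frac1{10L}\Big\}.
\]
Then the sequence \eqref{eq:back} satisfies $\norm{\vct y_\ell}\le5$ for $0\le\ell\le L$.
\end{lem}

Appendix~\ref{app:lemmas} contains the short proofs of both lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the event \eqref{eq:init}.
Multiplying $\mat A$ and the noise by a common positive number changes neither the iterates nor the statement.
So we may take $\sigma_k=1+2\gamma$ and $\sigma_{q+1}=1-2\gamma$ with $0<\gamma\le\frac12$.
The hypotheses now give
\[
\norm{\mat G_\ell}_2\le\epsilon\gamma/5,\qquad\norm{\mat U_q^\top\mat G_\ell}_2\le\beta,\qquad\sigma_k^{-L}\le e^{-\gamma L}\le\epsilon\delta/10 .
\]
Let $\vct y_L\perp\mat X_L$ be any unit vector.
By Lemma~\ref{lem:bounded}, $\norm{\vct y_0}\le5$ and $\norm{\vct w_\ell}\le\epsilon\gamma$.
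Unrolling \eqref{eq:back} gives
$\mat A^L\vct y_L=\vct y_0-\sum_{\ell=1}^L\mat A^{\ell-1}\vct w_\ell$.
Multiply this by $\mat\Sigma_k^{1-L}\mat U_k^\top$ to obtain
\[
\norm{\mat\Sigma_k\mat U_k^\top\vct y_L}
\le5\sigma_k^{1-L}+\epsilon\gamma\sum_{\ell=1}^L\sigma_k^{\ell-L}
\le\sigma_k\Big(5\sigma_k^{-L}+\frac{\epsilon\gamma}{\sigma_k-1}\Big)\le\epsilon\sigma_k .
\]
With $\mat Q=\mat I-\mat X_L\mat X_L^\top$, this says that $\norm{\mat Q\mat U_k\mat\Sigma_k}_2\le\epsilon\sigma_k$.
Since $\norm{\mat\Sigma_k^{-1}}_2=1/\sigma_k$, we get \eqref{eq:subspace}.

The matrices $\mat Q(\mat A-\mat A_k)$ and $\mat Q\mat A_k$ have orthogonal row spaces, so
$\norm{\mat Q\mat A}_\xi^2\le\norm{\mat A-\mat A_k}_\xi^2+\norm{\mat Q\mat A_k}_\xi^2$.
As $\mat Q\mat A_k$ has rank at most $k$ and spectral norm at most $\epsilon\sigma_k$, this gives \eqref{eq:additive}.
The last claim follows from $1+2\epsilon\le(1+\epsilon)^2$.
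\end{proof}

\subsection{Gap-independent bounds}

Lemma~\ref{lem:bounded} makes no assumption on $\sigma_k$, so it also applies when there is no gap.

\begin{thm}\label{thm:gapfree}
Take $q=k$ in the definition of $\delta$, and let $\sigma_{k+1}>0$ and $L=\lceil\frac4\epsilon\log\frac1\delta\rceil$.
Assume that for $1\le\ell\le L$,
\[
20\norm{\mat G_\ell}_2\le\epsilon\sigma_{k+1}\qquad\text{and}\qquad20\norm{\mat U_k^\top\mat G_\ell}_2\le\epsilon\delta\sigma_{k+1}.
\]
Then $\norm{\mat A-\mat X_L\mat X_L^\top\mat A}_2\le(1+17\epsilon)\sigma_{k+1}$ with probability at least $1-\tau^{-(p+1-k)}-e^{-d/2}$.
\end{thm}

For $p\ge2k$ and a large constant $\tau$, we have $\delta=\Omega(\sqrt{k/d})$ and $L=O(\epsilon^{-1}\log d)$.
This is the bound conjectured in \cite[Conjecture 1.6]{HP}, in the form restated in \cite[Conjecture 2.2]{BDWY}.
Theorem 2.3 of \cite{BDWY} has $\epsilon^2$ in place of $\epsilon$ in both noise conditions.
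The proof is in Appendix~\ref{app:gapfree}.

\section{Conclusions and Future Work}

The gap-dependent and gap-independent guarantees of the noisy power method both follow from one fact: a vector orthogonal to the output stays bounded when it is carried back to the start.
It would be interesting to know whether a three-term version of \eqref{eq:back} extends the accelerated guarantee of \cite{AEM} to the gap $\sigma_k-\sigma_{q+1}$.

\appendix

\section{Proofs of the lemmas in Sec.~\ref{sec:proof}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:init}]
The matrix $\mat H=\mat G_0^\top\mat U_q$ is a $p\times q$ standard Gaussian matrix.
We use two standard bounds:
\[
\Pr\big[\norm{\mat G_0}_2>\sqrt d+\sqrt p+t\big]\le e^{-t^2/2},
\qquad
\Pr\big[\sigma_{\min}(\mat H)\le t\big]\le\Big(\frac{e\sqrt p\;t}{p+1-q}\Big)^{p+1-q}\qquad(t>0).
\]
The first is \cite[Theorem II.13]{DS}.
The second is due to Chen and Dongarra \cite{CD}; see \cite[Proposition A.3]{HMT}.\footnote{It is stated there for $q\ge2$. For $q=1$, bounding the Gaussian density by its maximum gives $\Pr[\norm{\mat H}\le t]\le(t/\sqrt2)^p/\Gamma(\frac p2+1)\le(t\sqrt{e/p})^p$, which is stronger.}
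Since $\sqrt p\,(\sqrt p-\sqrt{q-1})\le p+1-q$, with the stated probability we have
\[
\norm{\mat G_0}_2\le3\sqrt d\qquad\text{and}\qquad\sigma_{\min}(\mat H)\ge\frac{\sqrt p-\sqrt{q-1}}{e\tau}=\frac{10\,\delta\sqrt d}{e}.
\]
If $\vct y\perp\mat X_0$ then $\mat G_0^\top\vct y=\vct 0$, that is, $\mat H\mat U_q^\top\vct y=-\mat G_0^\top\mat U_{d-q}\mat U_{d-q}^\top\vct y$.
Hence $\delta\norm{\mat U_q^\top\vct y}\le\frac{3e}{10}\norm{\mat U_{d-q}^\top\vct y}$.
As $\frac{3e}{10}+\delta<1$, the triangle inequality gives \eqref{eq:init}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Let $M=\max_{0\le\ell\le L}\norm{\vct y_\ell}$ and $b_\ell=\norm{\mat U_{d-q}^\top\vct y_\ell}$.
Splitting $\vct y_\ell$ along $\mat U_q$ and $\mat U_{d-q}$ gives $\norm{\vct w_\ell}\le\beta M+\gamma b_\ell$.
By \eqref{eq:back},
\[
b_{\ell-1}\le(1-2\gamma)b_\ell+\norm{\vct w_\ell}\le(1-\gamma)b_\ell+\beta M .
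\]
Since $b_L\le1$, it follows that $b_\ell\le(1-\gamma)^{L-\ell}+\beta M/\gamma$.
Substituting this into \eqref{eq:init} for $\vct y_0$, and into the bound on $\norm{\vct w_\ell}$, we get
\begin{equation}\label{eq:two}
\norm{\vct y_0}\le\frac{b_0}{\delta}\le1+\frac M5,
\qquad
\sum_{j=1}^L\norm{\vct w_j}\le1+2L\beta M\le1+\frac M5 .
\end{equation}
Now write $\vct y_j=\vct y_j^++\vct y_j^-$, where $\vct y_j^+$ is the projection onto the eigenvectors with eigenvalue greater than $1$.
The matrix $\mat A$ does not shorten $\vct y_j^+$ and does not lengthen $\vct y_j^-$, so \eqref{eq:back} gives
\[
\norm{\vct y_j^+}\le\norm{\vct y_{j-1}^+}+\norm{\vct w_j},
\qquad
\norm{\vct y_{j-1}^-}\le\norm{\vct y_j^-}+\norm{\vct w_j}.
\]
Sum the first inequality over $j\le\ell$ and the second over $j>\ell$.
By \eqref{eq:two}, for every $\ell$,
\[
\norm{\vct y_\ell}\le\norm{\vct y_\ell^+}+\norm{\vct y_\ell^-}\le\norm{\vct y_0}+\norm{\vct y_L}+\sum_{j=1}^L\norm{\vct w_j}\le3+\frac{2M}5 .
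\]
Thus $M\le3+2M/5$, that is, $M\le5$.
\end{proof}

\section{Proof of Theorem \ref{thm:gapfree}}\label{app:gapfree}

\begin{proof}
Assume the event \eqref{eq:init} with $q=k$.
Put $\gamma=\epsilon/4$ and rescale so that $\sigma_{k+1}=1-2\gamma$.
Since $L\le\frac5\epsilon\log\frac1\delta\le\frac2{\epsilon\delta}$, we have $\beta=\epsilon\delta/20$, and Lemma~\ref{lem:bounded} applies.
So for any unit vector $\vct y_L\perp\mat X_L$, the sequence \eqref{eq:back} has $\norm{\vct y_\ell}\le5$ and $\norm{\vct w_\ell}\le\gamma$.

For $j\ge0$ define
\[
\mat W_j=\sum_{i:\,\sigma_i>1}\sigma_i^{-j}\sqrt{\sigma_i^2-1}\;\vct u_i\vct u_i^\top .
\]
Bernoulli's inequality gives $\sigma^{2j}\ge j(\sigma^2-1)$ for $\sigma>1$, so $\norm{\mat W_j}_2\le j^{-1/2}$ for $j\ge1$.
Let $T=\lceil1/\gamma\rceil$, so that $T\le L$ and $T\le2/\gamma$.
Unrolling $T$ steps of \eqref{eq:back} gives
$\mat A^T\vct y_L=\vct y_{L-T}-\sum_{j=1}^T\mat A^{T-j}\vct w_{L+1-j}$.
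Multiplying by $\mat W_T$, we obtain
\[
\norm{\mat W_0\vct y_L}\le5\norm{\mat W_T}_2+\gamma\sum_{j=1}^T\norm{\mat W_j}_2\le\frac5{\sqrt T}+2\gamma\sqrt T\le8\sqrt\gamma .
\]
Since $\mat A^2\preceq\mat I+\mat W_0^2$, we have $\norm{\mat A\vct y_L}^2\le1+16\epsilon$.
Maximizing over $\vct y_L$ gives
\[
\norm{\mat A-\mat X_L\mat X_L^\top\mat A}_2\le1+8\epsilon\le(1+17\epsilon)(1-\epsilon/2)=(1+17\epsilon)\sigma_{k+1}.\qedhere
\]
\end{proof}

\end{document}
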